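# Noise Replaces Margin by Volume: Langevin Dynamics without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow perturbed by Gaussian noise of temperature $\beta^{-1}$, with no weight decay and no bounded domain. On classification problems this process typically has no stationary distribution. We first determine its implicit bias. Take a homogeneous network at a point where the loss is small enough to force zero training error. From there, gradient flow approaches a KKT point of the max-margin problem. We prove that with arbitrarily small noise the parameter direction instead becomes *uniformly distributed* on each component of the set of interpolating networks, up to an error $e^{-c\beta}$. For deep ReLU networks of width at least $3N$, where $N$ is the sample size, this set is connected, so training produces a typical interpolator. A local form of the result holds at every temperature and for all standard architectures.

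We then show that temperature alone prevents overfitting *at all times* if the loss is clipped. The generalization gap is $\tilde O(\sqrt{\beta/N})$ for wide ReLU networks, and $\tilde O((1+\beta)/\sqrt N)$ for any width and any data. Both results come from a second law of thermodynamics with a work term, for a truncated entropy whose total work is finite.

## 1 Introduction

There are two prominent explanations of why overparameterized classifiers generalize without regularization. According to the first, gradient descent selects a special interpolator, one of large margin [22, 13, 10]. According to the second, the *volume hypothesis*, most interpolators generalize and training selects a typical one [27, 16, 5]. Typical interpolators do generalize under natural conditions [4]. However, they are drawn by rejection sampling ("Guess and Check"), and we know of no proof that unregularized gradient-based training of a deep network finds them.

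Harel et al. [8] recently gave a third explanation. For continuous Langevin dynamics (CLD), the second law of thermodynamics bounds the generalization gap by about $\sqrt{\beta/N}$ at every time. Their proof needs a stationary distribution, so they add a box constraint or a weight decay matched to the initialization. They left the unregularized case open, and expected memorization there unless the architecture prevents it. That case is the setting of the first two explanations, and it is the subject of this paper.

In Section 2 we prove a second law that needs no stationary distribution. We deduce that, for essentially any architecture, the rescaled parameters become locally uniform on the cone where the loss vanishes (Theorem 2.4).

In Section 3 we specialize to homogeneous networks and obtain our two main results. Theorem 3.2 proves the long-time volume hypothesis for CLD, under the hypothesis that gives max-margin convergence for gradient flow. Theorem 3.5 gives time-uniform generalization bounds with no regularization. We compare with earlier work in Section 4 and discuss limitations in Section 5.

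## 2 A Second Law for General Unregularized Dynamics

Let $L:\mathbb R^d\to[0,\infty)$ be a locally Lipschitz training loss, and consider

$$d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt{2/\beta}\,dw_t. \tag{1}$$

The results of this section are proved in Appendices A and B.

### 2.1 Bounding the Divergence from a Spreading Gaussian

Let $\nu=\mathcal N(0,I_d)$ and $\sigma_t^2=1+2t/\beta$. We write $P_t$ for the law of $u=\theta_t/\sigma_t$. In the time variable $s=\ln\sigma_t$, equation (1) becomes

$$du_s=-\big(u_s+\nabla V_s(u_s)\big)\,ds+\sqrt2\,dw_s,\qquad V_s(u)=\beta L(e^su). \tag{2}$$

This is regularized CLD with a potential that changes in time. Let $\mu_s=e^{-V_s}\nu$, which we do not normalize, and let $h_s$ be the density of the law of $u_s$ with respect to $\mu_s$.

**Assumption 2.1 (Finite radial variation).** There is $n<\infty$ such that, for every $u$, the function $s\mapsto e^{-V_s(u)}$ has total variation at most $n$ on $[0,\infty)$.

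This holds whenever $L$ is definable in an o-minimal structure, since $L$ then has a uniformly bounded number of monotone pieces on each ray [7, Ch. 3]. Finite networks built from affine maps, ReLU, GELU, tanh, softmax and normalization layers, with the usual losses, are definable [23].

**Definition 2.2.** For $H\ge1$, let $g_s=\min(h_s,H)$ and $\psi_H(h)=h\ln\min(h,H)+(h-H)_+$. The *truncated free energy*, its *dissipation*, and the *remaining work* are

$$\mathcal F_s=\int\psi_H(h_s)\,d\mu_s,\qquad I_s=\int\frac{|\nabla g_s|^2}{g_s}\,d\mu_s,\qquad \omega(r)=\int_r^\infty\!\!\int(\partial_sV_s)_+\,d\mu_s\,ds .$$

As $H\to\infty$, $\mathcal F_s$ increases to $\mathrm{KL}(P_t\|\nu)+\beta\,\mathbb EL(\theta_t)$, the free energy that underlies [8]. Assumption 2.1 gives $\omega(0)\le n$, so $\omega(r)\to0$ as $r\to\infty$.

> **Lemma 2.3 (Second law with work).** Under Assumption 2.1, suppose $u_r$ has a density. Then for all $s\ge r$,
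> $$\mathcal F_s+\int_r^sI_\tau\,d\tau\le\mathcal F_r+\int_r^s\!\!\int\partial_\tau V_\tau\;g_\tau\,d\mu_\tau\,d\tau, \tag{3}$$
> $$\int(h_s-H)_+\,d\mu_s\le\int(h_r-H)_+\,d\mu_r+H\,\omega(r). \tag{4}$$

The last term of (3) is the work done by the changing potential. Without truncation it can diverge. With truncation it is at most $H\omega(r)$ over all of time.

### 2.2 From Divergences to Limit Laws

Let $K$ be the set of points having a neighborhood on which, as $r\to\infty$, the functions $u\mapsto L(ru)$ are uniformly Lipschitz and tend uniformly to zero. It is an open cone. For the logistic loss and a network with polynomially bounded gradients, $K$ contains every point near which all training margins grow at least like a power of $r$.

Let $\mathcal M$ be the set of mixtures of the laws $\nu(\cdot\mid K_c)$, where $K_c$ ranges over the connected components of $K$. We write $\mathrm{TV}(P,\mathcal M)$ for the total variation distance to this set.

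> **Theorem 2.4.** Under Assumption 2.1, for any $\beta\in(0,\infty)$ and any initial law:
> 1. If $A$ is a compact subset of one component of $K$ and $\nu(A)>0$, then
> $$\liminf_{t\to\infty}P_t(A)>0\qquad\text{and}\qquad \mathrm{TV}\big(P_t(\cdot\mid A),\,\nu(\cdot\mid A)\big)\to0 .$$
> 2. If $\liminf_{s\to\infty}\int_Kg_s\,d\mu_s\ge1-\varepsilon$ for some $H$ and some $\varepsilon<1$, then $\limsup_{t\to\infty}\mathrm{TV}(P_t,\mathcal M)\le\varepsilon$.

**Remark 2.5.** Part 1 says that CLD eventually has no preference within a component of $K$. This holds however small the noise is, and it requires neither homogeneity nor large width.

## 3 Special Case: Homogeneous Networks

**Additional notation.** Let $S=\{(x_i,y_i)\}_{i=1}^N\sim D^N$, with $y_i\in\{\pm1\}$. The network $f(\theta,x)$ is locally Lipschitz in $\theta$, and for some $k\ge1$ it satisfies $f(r\theta,x)=r^kf(\theta,x)$ for all $r>0$. The margins and the training loss are

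$$q_i(\theta)=y_if(\theta,x_i),\qquad L(\theta)=\frac1N\sum_i\ell(q_i(\theta)).$$

Put $L_0=\int L\,d\nu$. The training and population errors are $E_S$ and $E_D$, with a zero margin counted as an error. Both are invariant to the scale of $\theta$.

**Losses.** We assume that $\ell$ is $C^1$ and nonincreasing, with $\ell(0)>0$, $\ell(+\infty)=0$ and $\sup_{z>0}|z\ell'(z)|<\infty$. The logistic and exponential losses qualify. Then Assumption 2.1 holds, and

$$K=\{\theta:E_S(\theta)=0\}$$

(Appendix C). So $\nu(\cdot\mid K)$ is the output law of Guess and Check. For $B\ge1$, we call $\ell$ *$B$-clipped* if it is also 1-Lipschitz, at most $B$, and constant on $(-\infty,-B]$.

**ReLU networks.** By a ReLU network of depth $k\ge2$ and width $m$ we mean

$$f(\theta,x)=a\cdot\phi\big(W_{k-1}\cdots\phi(W_1x)\big),\qquad \phi(z)=\sqrt{2/m}\,z_+,\qquad |x|=1 .$$

With this scaling, $\theta_0\sim\nu$ is the standard initialization.

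**Definition 3.1.** Let $\kappa,M\ge1$. A network $f=a\cdot\Phi(W,x)$ with $\theta=(a,W)$ has *$(\kappa,M)$-separable features* on $S$ if the following holds with $\nu$-probability at least $1-e^{-2M}$ over $W$. There is a unit vector $v$ with $y_i\,v\cdot\Phi(W,x_i)\ge1/\kappa$ for all $i$.

> **Theorem 3.2 (Implicit bias).**
> 1. Let $\theta_0$ be any point with $L(\theta_0)<\ell(0)/N$. There is $c>0$ such that, for all sufficiently large $\beta$,
> $$\limsup_{t\to\infty}\mathrm{TV}(P_t,\mathcal M)\le e^{-c\beta}.$$
> 2. Let $\theta_0\sim\nu$, let $\ell$ be the logistic loss, and let the features be $(\kappa,M)$-separable. Then for every $\beta>0$, with an absolute constant $C$,
> $$\limsup_{t\to\infty}\mathrm{TV}(P_t,\mathcal M)\le C\Big(1+\beta L_0+\Big(\frac{k\kappa N}{\beta}\Big)^2\Big)M^{-1/4}.$$

To apply the theorem we use two known facts about ReLU networks, for which Appendix F gives short proofs. Let $\lambda_0$ be the least eigenvalue of the infinite-width Gram matrix of the last hidden layer. It is positive if no two inputs are parallel.

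**Claim 3.3.** Consider a ReLU network.

1. If $m\ge3N$, then $K$ is connected.
2. If $m\ge C_kN^2(M+\ln N)/\lambda_0^2$, then the features are $(\sqrt{2N/\lambda_0},\,M)$-separable for every labeling.

> **Corollary 3.4 (CLD performs Guess and Check).** Let $\Delta=\limsup_{t\to\infty}\mathrm{TV}(P_t,\nu(\cdot\mid K))$.
> 1. For a ReLU network with $m\ge3N$ and $L(\theta_0)<\ell(0)/N$, we have $\Delta\le e^{-c\beta}$ for all large $\beta$.
> 2. For a ReLU network with logistic loss, $\theta_0\sim\nu$ and $\lambda_0>0$, we have $\Delta=O(m^{-1/4})$ at every fixed $\beta$.
> 3. For logistic regression on separable data with $\theta_0\sim\nu$, we have $\Delta=0$ at every $\beta$.
>
> Moreover, with probability $1-\delta$ over $S$, whenever $K$ is nonempty,
> $$\limsup_{t\to\infty}\mathbb E\big[E_D(\theta_t)\mid S\big]\le\frac{\ln(1/\nu(K))+\ln(1/\delta)}{N}+\Delta. \tag{5}$$

Our second main result concerns every time.

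> **Theorem 3.5 (Generalization at all times).** Let $\theta_0\sim\nu$. With probability $1-\delta$ over $S$, for all $t\ge0$,
> $$\mathbb E\big[\,|E_D(\theta_t)-E_S(\theta_t)|\;\big|\;S\big]\le\sqrt{\frac{F+\ln(9/\delta)}{N}},$$
> where $F$ is any of the following values that applies.
> 1. For any homogeneous network, $F=(\beta L_0+1)\sigma_t^k$ with the logistic loss, and $F=\beta B(1+k\ln\sigma_t)$ with a $B$-clipped loss.
> 2. For a $B$-clipped loss and $(\kappa,N)$-separable features,
> $$F=\beta B\ln(9kB\kappa N)+3.$$
> 3. For a $B$-clipped loss and a ReLU network of any width, on any data, with an absolute constant $C$,
> $$F=Ck\beta B\big(\beta B+k\ln(mkBN)\big)+2 .$$

### 3.1 Interpreting the Results

**Zero temperature is singular.** The condition $L(\theta_0)<\ell(0)/N$ is the one under which gradient flow converges in direction to a KKT point of the max-margin problem [13, 10]. For CLD it gives the opposite conclusion. If we send $t\to\infty$ first and $\beta\to\infty$ second, the direction is spread over all interpolators in a component. For wide or linear models, the limit is also essentially independent of $\beta$.

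**Low temperatures.** The bound of [8] becomes vacuous once $\beta\gtrsim N$. The main term of (5) contains no $\beta$. It is the log-volume that underlies the guarantees for typical interpolators [27, 4].

**Expressive networks need not memorize.** By Claim 3.3, a wide ReLU network can fit every labeling. Its weights in (1) are also unconstrained. Yet with a clipped loss and $\beta B\ln(kB\kappa N)\ll N$, its training error on random labels is close to $1/2$ at every time.

**Some form of clipping is necessary.** With the logistic loss, Corollary 3.4 shows that random labels are eventually fitted at every temperature. Part 1 of Theorem 3.5 shows that this does not happen before $\sigma_t^k$ is of order $N/(\beta L_0+1)$.

**Some assumption on the model is necessary.** The bound of [8] holds for an arbitrary smooth bounded loss. No such statement survives the removal of regularization.

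**Claim 3.6.** For every $\beta>0$ and $N$, there is a learning problem with a smooth training loss in $[0,1]$ such that (1), started from $\nu$, has expected generalization gap at least $0.4$ at some time.

### 3.2 Extensions and Modifications

**Unmatched weight decay.** Add the drift $-\lambda\beta^{-1}\theta_t$ to (1), with $0<\lambda\le1$. For $\lambda\ne1$, the bound of [8] acquires a term proportional to $d$. Define $\sigma_t$ by $\sigma_0=1$ and $(\sigma_t^2)'=2(1-\lambda\sigma_t^2)/\beta$, and use the clock $ds=dt/(\beta\sigma_t^2)$. Then (2) holds with $V_s(u)=\beta L(\sigma_tu)$. The proof of part 1 of Theorem 3.5 carries over, and now $\sigma_t\le\lambda^{-1/2}$. This gives a bound free of both time and dimension.

**Several classes.** For the cross-entropy loss, $V_s$ is convex in $e^{ks}$ along each ray. It is nonincreasing in $s$ on $K$, and at least $\beta\ln2/N$ off $K$. Hence $\omega(0)\le e^{-\beta\ln2/N}$, and part 1 of Theorem 3.2 holds with $\ln 2$ in place of $\ell(0)$.

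## 4 Related Work

**Implicit bias.** Max-margin convergence was proved for linear models by Soudry et al. [22]. The KKT version for homogeneous networks is due to Lyu and Li [13] and Ji and Telgarsky [10]. For linear models the bias survives minibatch noise, which vanishes together with the loss [19]. Theorem 3.2 shows that it does not survive noise of fixed size.

**The volume hypothesis.** There is empirical evidence both for the hypothesis [27, 16, 5] and against it [20]. Buzaglo et al. [4] prove that typical interpolators generalize when there is a narrow teacher. Regularized CLD samples a Gibbs posterior, which approaches $\nu(\cdot\mid K)$ if the regularizer is sent to zero after the time has been sent to infinity. That order of limits does not describe (1), which escapes to infinity and need not mix.

**Unnormalizable Gibbs measures.** Aghion et al. [1] describe diffusion in asymptotically flat potentials. Portilheiro et al. [21] study the entropic bias of Langevin dynamics at vanishing regularization, with a theorem for diagonal networks whose loss is coercive in the predictor. In our setting the zero-loss set is a full-dimensional cone.

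### 4.1 Explicit Comparison for CLD

Table 1 compares bounds for bounded losses with $\beta\ge1$. Here $G$ is a Lipschitz constant. We omit constants that depend on the depth and the loss bound, and logarithms in $N$, $m$ and $1/\lambda_0$.

| Result | Regularization | Depends on $t$ | Bound |
|---|---|---|---|
| Mou et al. [18] | none | yes | $G\sqrt{\beta t}/N$ |
| Li et al. [12] | weight decay $\lambda$ | no | $e^{O(\beta)}G/(N\sqrt\lambda)$ |
| Harel et al. [8] | matched to initialization | no | $\sqrt{\beta/N}$ |
| Theorem 3.5, wide ReLU network | none | no | $\sqrt{\beta/N}$ |
| Theorem 3.5, any ReLU network | none | no | $\beta/\sqrt N$ |

*Table 1: Generalization bounds for CLD.*

Maurer et al. [14] sharpen [8] at low temperature for processes that approach a stationary Gibbs law. Tsipory et al. [25] use the second law to prove global convergence of training in deep networks.

### 4.2 Technical Novelty

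Time-varying Gaussian priors appear in [18], and entropy balances with a work term are standard in statistical physics [26]. Summable variation of the instantaneous equilibria is a classical condition in simulated annealing, where it is combined with mixing [17]. We add three observations.

- Truncation makes the total work finite. This identifies the limit without any mixing estimate.
- For a homogeneous network, positive work is done only where an example is misclassified. That region has exponentially small Gibbs weight.
- At large scale, the work is controlled by the dissipation along a suitable direction. This removes the dependence on time.

## 5 Discussion, Limitations, and Future Work

**Summary.** Without regularization, the long-time bias of CLD is volume rather than margin. With a clipped loss, temperature controls the generalization gap of ReLU networks at all times.

**Rates.** Theorem 3.2 gives no rate in $t$. The noise changes the scale of the parameters only once $t\gtrsim\beta$, so the margin picture may describe a long initial phase.

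**Disconnected interpolators.** If $K$ has several components, we do not identify the weights of the mixture. Bound (5) is therefore most useful when $K$ is connected.

**Narrow networks.** Part 3 of Theorem 3.5 is informative only for $\beta\ll\sqrt N$. We do not know whether the rate $\sqrt{\beta/N}$ holds for all widths and all data.

**Other noise models.** We treat isotropic noise of constant size in continuous time, and make no claim about SGD.

---

**Appendix structure.**

- Appendices A and B prove the general results of Section 2.
- Appendix C estimates the work for homogeneous networks.
- Appendices D and E prove Theorems 3.2 and 3.5.
- Appendix F proves Claim 3.3, Corollary 3.4 and Claim 3.6.

## A Preliminaries and Proof of Lemma 2.3

### A.1 Preliminaries

The drift in (1) is locally bounded and measurable, so there is a unique solution up to explosion [28]. The process is symmetric with respect to $e^{-\beta L}d\theta$. This measure has polynomial volume growth, so there is no explosion [24]. In Appendices A and B, the process (2) may start at any time $s_0\ge0$.

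We use two standard facts about diffusions with locally bounded drift [2], [3, Chs. 6 and 8].

- **(R1)** For $s>s_0$, the law of $u_s$ has a positive continuous Lebesgue density $p_s$. It lies in $L^2_{\rm loc}(H^1_{\rm loc})$ and solves the Fokker–Planck equation weakly. If the initial law has a density, then $p_s$ converges to it in $L^1$ as $s\downarrow s_0$.
- **(R2)** Suppose the drift is bounded on a space-time cylinder. Then the Hölder norm of $p$ on a smaller cylinder is bounded in terms of the drift bound and the sizes of the two cylinders.

Let $\rho_s$ be the Lebesgue density of $\mu_s$. It is positive and locally Lipschitz in $(s,u)$, and

$$\partial_s(\rho h)=\nabla\cdot(\rho\nabla h),\qquad \partial_s\rho=-\rho\,\partial_sV .$$

Assumption 2.1 gives $\int_0^\infty\!\int|\partial_s\rho|\,du\,ds\le n$.

Since $\mu_s$ has mass at most one and $h\ln h\ge-1$,

$$-1\le\mathcal F_s\le1+\ln H,\qquad \ln H\int_{h_s>H}h_s\,d\mu_s\le\mathcal F_s+1 . \tag{6}$$

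Also $\mathcal F_s\ge\int g\ln g\,d\mu=\int Vg\,d\mu+\int(ge^{-V})\ln(ge^{-V})\,d\nu$. Therefore

$$\int V_s\,g_s\,d\mu_s\le\mathcal F_s+1 . \tag{7}$$

### A.2 Proof of Lemma 2.3

By (R1) we may assume $r>s_0$. Let $\psi$ be convex, with $\psi(0)=0$, with $\psi'$ locally Lipschitz on $(0,\infty)$, and with $\psi'$ equal to a constant $c$ on $[H,\infty)$. Put $\varphi(h)=ch-\psi(h)$. This function is bounded, and $\int\varphi(h)\,d\mu=c-\int\psi(h)\,d\mu$.

For a smooth compactly supported cutoff $0\le\chi\le1$, the chain rule gives

$$\frac{d}{ds}\int\chi^2\varphi(h)\,d\mu=\int\chi^2\psi''(h)|\nabla h|^2d\mu-2\int\chi\,\varphi'(h)\,\nabla\chi\cdot\nabla h\,d\mu-\int\chi^2\big(h\psi'(h)-\psi(h)\big)\partial_sV\,d\mu .$$

First take $\psi=\psi_H$. Then

$$\psi''(h)=\frac{\mathbf 1\{h<H\}}{h},\qquad h\psi'(h)-\psi(h)=\min(h,H),\qquad h\,\varphi'(h)^2=h\ln_+^2(H/h)\le H .$$

For any $\zeta\in(0,1)$, the middle term is thus at most $\zeta$ times the first term plus $H\|\nabla\chi\|_\infty^2/\zeta$ in absolute value. Integrate in time, let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$, and then let $\zeta\to0$. This proves (3), and shows that $I$ is integrable in time.

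Next let $\psi'$ increase linearly from $0$ at $H-\zeta$ to $1$ at $H$, and be constant elsewhere. Then $0\le h\psi'-\psi\le H$. The first term is nonnegative. The middle term is at most $2\|\nabla\chi\|_\infty\sqrt{I}$ in absolute value, so it vanishes in the limit. Letting $\zeta\to0$ gives (4). ∎

The proof of (4) applies equally to an initial measure of any finite mass.

## B Proof of Theorem 2.4

**The mass of $A$ stays positive.** Put $\epsilon=\nu(A)/5$. By Assumption 2.1, $e^{-V_s}$ converges pointwise, so $\mu_s$ converges in total variation. Choose $r>s_0$ and a ball $U$ such that

$$\omega(r)\le\epsilon,\qquad \mu_s(\mathbb R^d)-\mu_r(U)\le2\epsilon\quad\text{for all }s\ge r .$$

Evolve the measure $\mathbf 1_U\mu_r$ by (2) from time $r$, and write the result as $\tilde h_s\mu_s$. By (4) with $H=1$, we have $\int(\tilde h_s-1)_+\,d\mu_s\le\epsilon$. Conservation of mass then gives $\int(1-\tilde h_s)_+\,d\mu_s\le3\epsilon$. Hence

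$$\int_A\tilde h_s\,d\mu_s\ge\mu_s(A)-3\epsilon\longrightarrow2\epsilon .$$

By (R1), $h_r\ge c\,\mathbf 1_U$ for some $c>0$. So $h_s\ge c\,\tilde h_s$ for all $s\ge r$, and $\liminf P_t(A)\ge2c\epsilon$.

**The density becomes locally constant.** On a compact subset of $K$, the drift of (2) is bounded uniformly in large $s$, and $V_s\to0$ uniformly. Take any sequence $s_j\to\infty$. By (R2) and the Arzelà–Ascoli theorem, a subsequence of the functions $(\tau,u)\mapsto h_{s_j+\tau}(u)$ converges locally uniformly on $[0,1]\times K$ to a continuous function $\bar h$.

Fix a closed ball $U'\subset K$, and take $H$ larger than all these functions on $[0,1]\times U'$. By (3) and (6), $\int^\infty I_s\,ds<\infty$. Since $\rho_s$ is bounded below on $U'$,

$$\int_{s_j}^{s_j+1}\!\!\int_{U'}|\nabla h_s|^2\,du\,ds\le C\int_{s_j}^{s_j+1}I_s\,ds\longrightarrow0 .$$

So $\nabla\bar h=0$ in the sense of distributions. By continuity, $\bar h(0,\cdot)$ is constant on each component of $K$.

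Along the subsequence, $dP_t/d\nu=e^{-V_s}h_s$ therefore converges uniformly on $A$ to a constant. This constant is positive by the first step. The sequence $s_j$ was arbitrary, so part 1 follows.

**Part 2.** Fix a small $\zeta>0$, and choose a compact $A\subset K$ with $H\nu(K\setminus A)\le\zeta$. Then $\liminf P_t(A)\ge1-\varepsilon-\zeta$. The set $A$ meets finitely many components $K_c$. Enlarge it so that each $A_c=A\cap K_c$ is compact and satisfies $\nu(A_c)\ge(1-\zeta)\nu(K_c)$.

By part 1, $P_t(\cdot\mid A_c)$ is within $\zeta+o(1)$ of $\nu(\cdot\mid K_c)$. Mixing these laws with weights $P_t(A_c)/P_t(A)$ gives $\limsup\mathrm{TV}(P_t,\mathcal M)\le\varepsilon+2\zeta$. ∎

## C The Work for Homogeneous Networks

Write $R=e^{ks}$ and $Q_i=R\,q_i(u)$. Then

$$V_s=\frac\beta N\sum_i\ell(Q_i),\qquad \partial_sV_s=\frac{k\beta}N\sum_iQ_i\,\ell'(Q_i). \tag{8}$$

If some $q_i(u)\le0$, then $V_s(u)\ge\beta\ell(0)/N$ for all $s$. Near a point where all $q_i$ are positive, $V_s\to0$ uniformly, and $|\nabla V_s|\le\frac\beta N\sum_i|Q_i\ell'(Q_i)|\,|\nabla q_i|/q_i$ stays bounded. So $K=\{E_S=0\}$.

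**Lemma C.1 (Work along a ray).** Assumption 2.1 holds, and for every $u$,

$$\int_0^\infty(\partial_sV_s(u))_+\,e^{-V_s(u)}\,ds\le e^{-\beta\ell(0)/N}.$$

*Proof.* Split $V=V^-+V^+$, where $V^-$ collects the terms with $q_i(u)<0$. Both parts are nonnegative. The first is nondecreasing in $s$ and the second is nonincreasing. So $e^{-V}$ has total variation at most 2, and

$$(\partial_sV)_+\,e^{-V}\le\partial_sV^-\,e^{-V^-}.$$

If no margin is negative, the right side is zero. Otherwise its integral is at most $e^{-V_0^-}\le e^{-\beta\ell(0)/N}$. ∎

From now on let $H=e^M$ with $M\ge1$. The measure $g\mu$ has mass at most one and is bounded by $e^{M-V}\nu$. If $Z$ is standard normal under $\nu$, integrating tail bounds gives

$$\int Z^2g\,d\mu\le\int_0^\infty\min(1,2e^{M-z/2})\,dz\le9M,\qquad \int(V+1)^2g\,d\mu\le CM^2. \tag{9}$$

For the second bound we used $(g\mu)(V>z)\le\min(1,e^{M-z})$.

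Suppose the features are $(\kappa,M)$-separable. Let $\mathcal G$ be the set of $u=(a,W)$ for which $W$ admits a separator as in Definition 3.1, and let $v=v(W)$ be the one of maximal margin. Write $\partial_v$ for the derivative in $a$ along $v$. On $\mathcal G$ we have $\partial_vQ_i\ge R/\kappa$, so

$$-\partial_vV\ge\frac R\kappa\cdot\frac\beta N\sum_i|\ell'(Q_i)| . \tag{10}$$

By Lemma C.1, the total work done outside $\mathcal G$ is

$$\int_0^\infty\!\!\int_{\mathcal G^c}(\partial_sV)_+\,g\,d\mu\,ds\le H\,\nu(\mathcal G^c)\le1 . \tag{11}$$

**Lemma C.2 (Force along the separator).** For almost every $s$,

$$\int_{\mathcal G}(-\partial_vV)\,g\,d\mu\le\sqrt I+3\sqrt M,\qquad \int_{\mathcal G}V(-\partial_vV)\,g\,d\mu\le CM\big(\sqrt I+3\sqrt M\big).$$

*Proof.* Note that $(-\partial_vV)e^{-V}=\partial_ve^{-V}$ and $V(-\partial_vV)e^{-V}=\partial_v[(V+1)e^{-V}]$. For fixed $W$, integrate by parts along $v$ against the Gaussian density. There are no boundary terms, because $g$, $e^{-V}$ and $(V+1)e^{-V}$ are bounded. The two integrals become

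$$\int_{\mathcal G}(g\,v\cdot a-\partial_vg)\,d\mu\qquad\text{and}\qquad\int_{\mathcal G}(V+1)(g\,v\cdot a-\partial_vg)\,d\mu .$$

Given $W$, the variable $v\cdot a$ is standard normal under $\nu$. Apply the Cauchy–Schwarz inequality and (9). ∎

**Lemma C.3 (Finite times).** Let $\theta_0\sim\nu$. For the logistic loss, $\mathcal F_s+1\le(\beta L_0+1)e^{ks}$. For a $B$-clipped loss, $\mathcal F_s\le\beta B(1+ks)$.

*Proof.* We have $h_0=e^{V_0}$ and $\psi_H(h)\le h\ln h$, so $\mathcal F_0\le\beta L_0$. The logistic loss satisfies $z\ell'(z)\le\ell(z)$, so $\partial_sV\le kV$. Now use (3), (7) and Grönwall's inequality. A clipped loss satisfies $z\ell'(z)\le B$, so $\partial_sV\le k\beta B$, and (3) gives the claim. ∎

## D Proof of Theorem 3.2

### D.1 Small noise

Put $b=\ell(0)/N$. Choose $\eta>0$ and a ball $U$ centered at $\theta_0$ on which $L\le b-2\eta$. Let $G$ be the Lipschitz constant of $L$ on $U$, and let $t_1=e^{-\beta\eta/d}$.

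Compare (1) with $\theta_0+\sqrt{2/\beta}\,w_t$ on $[0,t_1]$, stopping both when they leave $U$. By Girsanov's theorem, the KL divergence between the stopped processes is at most $\beta G^2t_1/4$. The probability that the Brownian motion leaves $U$ is also exponentially small in $\beta$. So the law of $\theta_{t_1}$ is within $e^{-c_1\beta}$ in total variation of $\mathcal N(\theta_0,2t_1I_d/\beta)$ conditioned on $U$. Replace it by this conditioned law. Every later law changes by at most $e^{-c_1\beta}$.

For large $\beta$, at time $s_1=\ln\sigma_{t_1}$ the new density satisfies

$$h_{s_1}\le C(\beta/t_1)^{d/2}\,e^{\beta(b-2\eta)}\le e^{\beta(b-\eta)}=:H .$$

Lemma C.1 gives $\omega(s_1)\le e^{-\beta b}$. By (4), for all $s\ge s_1$,

$$\int(h_s-H)_+\,d\mu_s\le He^{-\beta b}=e^{-\beta\eta}.$$

Off $K$ we have $V_s\ge\beta b$, so $\int_{K^c}g_s\,d\mu_s\le e^{-\beta\eta}$ as well. Thus $\int_Kg_s\,d\mu_s\ge1-2e^{-\beta\eta}$, and part 2 of Theorem 2.4 completes the proof. ∎

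### D.2 Arbitrary noise

Let $H=e^M$, $\alpha=k\kappa N/\beta$ and $\Gamma=1+\beta L_0+\alpha^2$. For the logistic loss, $-Q_i\le\ell(Q_i)\le NV/\beta$. Combining this with (8) and (10) gives

$$\partial_sV\le\frac\alpha R\,V\,(-\partial_vV)\qquad\text{on }\mathcal G .$$

By Lemma C.2 and the inequality $z\sqrt I-I\le z^2/4$,

$$\int_{\mathcal G}\partial_sV\,g\,d\mu-I\le C\Big(\frac{\alpha^2M^2}{R^2}+\frac{\alpha M^{3/2}}{R}\Big).$$

Use Lemma C.3 until $R=M^{3/4}$. From then on use (3), the last display and (11). This gives $\mathcal F_s+1\le C\,\Gamma M^{3/4}$ for all $s$. By (6),

$$\int g_s\,d\mu_s\ge1-C\,\Gamma M^{-1/4}.$$

On $\mathcal G$ no feature vector $\Phi(W,x_i)$ vanishes. So almost every point of $\mathcal G\setminus K$ has a strictly negative margin, and $V_s\to\infty$ there. Therefore

$$\limsup_{s\to\infty}\int_{K^c}g_s\,d\mu_s\le H\nu(\mathcal G^c)\le e^{-M}.$$

Part 2 of Theorem 2.4 completes the proof. ∎

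## E Proof of Theorem 3.5

Throughout this appendix $M=N$ and $H=e^N$.

### E.1 A PAC-Bayes bound for the truncated free energy

Let $\gamma=E_D-E_S$ and $Y=\int e^{N\gamma^2}d\nu\ge1$. Hoeffding's inequality gives $\mathbb E_SY\le3$, so $Y\le3/\delta$ with probability $1-\delta$.

For $z\le1+\ln H$, maximizing over $h$ shows that $hz\le\psi_H(h)+e^{z-1}$. Apply this with $z=N\gamma^2-\ln Y\le N$, and integrate against $\mu_s\le\nu$:

$$N\int\gamma^2\,dP_t\le\mathcal F_s+\ln Y+1\le\mathcal F_s+\ln(9/\delta).$$

The function $\gamma$ is scale invariant, and the event $Y\le3/\delta$ does not involve $t$. So it suffices to prove $\mathcal F_s\le F$ for each fixed $S$. Lemma C.3 gives part 1.

For the other two parts we use the following consequence of (3). Suppose that for $s\ge s_*$ the rate of work is at most $z_s(\sqrt{I_s}+3\sqrt N)$, where $z_s\le e^{-(s-s_*)}/(3\sqrt N)$. Then

$$\mathcal F_s\le\mathcal F_{s_*}+\int_{s_*}^\infty\Big(\frac{z_\tau^2}4+3\sqrt N z_\tau\Big)d\tau\le\mathcal F_{s_*}+2 . \tag{12}$$

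### E.2 Separable features

A clipped loss satisfies $z\ell'(z)\le B|\ell'(z)|$. By (8) and (10),

$$\partial_sV\le\frac{kB\kappa}{R}\,(-\partial_vV)\qquad\text{on }\mathcal G .$$

By Lemma C.2, the work on $\mathcal G$ meets the hypothesis of (12) with $z_s=kB\kappa e^{-ks}$ and $e^{ks_*}=3kB\kappa\sqrt N$. By (11), the work outside $\mathcal G$ adds at most 1. Using Lemma C.3 up to time $s_*$, we obtain for all $s$

$$\mathcal F_s\le\beta B\big(1+\ln(3kB\kappa\sqrt N)\big)+3\le\beta B\ln(9kB\kappa N)+3 . \qquad∎$$

### E.3 Arbitrary ReLU networks

Now there may be no separator. We use instead that the region where one example does positive work is thin in a fixed direction.

**Lemma E.1.** For each unit input $x$ there is a direction $e$ in parameter space with the following property. Every line parallel to $e$ meets $\{\theta:0<|f(\theta,x)|\le B\}$ in a set of length at most $\Lambda=2B(mk)^{k+1}$.

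*Proof.* Let $e$ have every row of $W_1$ equal to $x$, and all other entries equal to 1. Then $|e|\le m\sqrt k$. Remove the factor $c=(2/m)^{(k-1)/2}$ from $f$, and consider the line $\theta+\tau e$.

We claim that each pre-activation in layer $l$ is piecewise polynomial in $\tau$. On each piece it either vanishes identically, or has degree $l$ and leading coefficient at least 1. In layer 1 it equals $w\cdot x+\tau$. In a later layer it is a sum of terms $(w_j+\tau)\,a_j(\tau)$. After we split pieces at the roots of the previous layer, each $a_j$ is either zero or a pre-activation of that layer. The leading coefficients are positive and cannot cancel, which proves the claim.

Layer $l$ splits each piece into at most $ml+1$ pieces, so the output has at most $(mk)^{k-1}$ pieces. A polynomial of degree $k$ with leading coefficient at least 1 has modulus at most $B/c$ only within distance $(B/c)^{1/k}\le B\sqrt m$ of one of its complex roots. The total length is therefore at most

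$$m\sqrt k\cdot(mk)^{k-1}\cdot2kB\sqrt m\le\Lambda. \qquad∎$$

Let $T_i=\{u:0<|Q_i|\le B\}$. By (8), $\partial_sV\le\frac{k\beta B}N\sum_i\mathbf 1_{T_i}$. Let $e_i$ be the unit vector in the direction that Lemma E.1 gives for $x_i$. Every line parallel to $e_i$ meets $T_i$ in length at most $\Lambda e^{-s}$.

On such a line, with coordinate $\tau=e_i\cdot u$ and standard normal density $\varphi_1(\tau)$,

$$\sup_\tau\,(g\varphi_1)\le\int\big(|\partial_\tau g|+|\tau|\,g\big)\,\varphi_1\,d\tau .$$

Integrate over the lines, and use $\mu\le\nu\le e^{\beta B}\mu$ together with (9):

$$\int_{T_i}g\,d\mu\le\Lambda e^{-s}e^{\beta B}\big(\sqrt I+3\sqrt N\big).$$

So (12) applies with $z_s=k\beta B\Lambda e^{\beta B-s}$ and $s_*=2\beta B+\ln(3k\Lambda\sqrt N)$. With Lemma C.3, this gives $\mathcal F_s\le\beta B(1+ks_*)+2$ for all $s$, which proves part 3. ∎

## F Remaining Proofs

### F.1 Proof of Claim 3.3

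**Connectivity.** We follow the argument of Kuditipudi et al. [11]. Let $\theta\in K$. In each hidden layer, choose $N$ units whose activation vectors in $\mathbb R^N$ span those of the whole layer. Move the outgoing weights linearly to weights that read only these units and give the same pre-activations on $S$. Then shrink the incoming weights of the other units to zero. The margins do not change along this path. So $\theta$ is joined within $K$ to a network supported on $N$ units per layer.

Two such networks with disjoint supports are joined within $K$ as follows. Grow the hidden weights of the second network, interpolate the output weights linearly, and shrink the hidden weights of the first. Along this path the margins are convex combinations of positive numbers.

Finally, if $m\ge3N$, then any two such networks are both disjoint from a permuted copy of the first. So $K$ is connected.

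**Separability.** By [6, Theorem 3], for $\epsilon\le1$ each entry of the Gram matrix $\mathbf G=(\Phi(W,x_i)\cdot\Phi(W,x_j))_{ij}$ is within $\epsilon$ of its infinite-width limit, except with probability $C_ke^{-c_km\epsilon^2}$. Take $\epsilon=\lambda_0/(2N)$ and a union bound. Then $\mathbf G\succeq(\lambda_0/2)I$ with probability at least $1-e^{-2M}$. On this event, the least-norm solution of $v\cdot\Phi(W,x_i)=y_i$ has squared norm $y^\top\mathbf G^{-1}y\le2N/\lambda_0$. ∎

### F.2 Proof of Corollary 3.4

If $K$ is connected, then $\mathcal M=\{\nu(\cdot\mid K)\}$. Parts 1 and 2 follow from Theorem 3.2 and Claim 3.3. In part 2, $L_0\le2$ and $M$ can be taken proportional to $m$. In part 3, $K$ is convex and Definition 3.1 holds for every $M$, so we let $M\to\infty$.

Bound (5) is the realizable PAC-Bayes argument [15]. We have

$$\mathbb E_S\int_Ke^{NE_D}\,d\nu=\int(1-E_D)^Ne^{NE_D}\,d\nu\le1 .$$

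By the inequalities of Markov and Jensen, with probability $1-\delta$,

$$N\int E_D\,d\nu(\cdot\mid K)\le\ln\frac1{\delta\,\nu(K)} .$$

Replacing $\nu(\cdot\mid K)$ by $P_t$ costs at most $\Delta$ in the limit. ∎

### F.3 Proof of Claim 3.6

The construction uses the growing norm of the parameters as a clock, which drives a stochastic Stokes drift [9].

Let an example $(j,y)$ be uniform on $\{1,\dots,n\}\times\{\pm1\}$, with $n=100N^2$. Let $\theta=(a,b)\in\mathbb R^n\times\mathbb R^{d'}$, and predict $\operatorname{sign}(a_j)$. The population error is $1/2$. Train with the loss

$$\tfrac12\big(1+\cos(ya_j-c(b))\big),\qquad c(b)=\frac{\beta\,(|b|^2-d')}{2d'} .$$

With probability at least $0.99$ the sampled indices are distinct. Assume that they are.

Itô's formula gives $dc(b_t)=dt+(\beta/d')\,b_t\cdot db_t$. On bounded time intervals $|b_t|^2=O(d')$ in probability, so the second term has drift and quadratic variation of order $1/d'$. Also $c(b_0)\to0$ in probability. Hence, as $d'\to\infty$, $c(b_t)\to t$ locally uniformly in probability. By Grönwall's inequality, for each training example $\xi_t=ya_j(t)-t$ converges to a solution of

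$$d\xi_t=-\big(1+U'(\xi_t)\big)\,dt+\sqrt{2/\beta}\,dw_t,\qquad U(\xi)=\frac{\cos\xi}{2N}.$$

Modulo $2\pi$, this diffusion has a positive stationary density $\varrho$, which is not constant. Its current $J=-(1+U')\varrho-\varrho'/\beta$ is constant. Dividing by $\varrho$ and integrating over the circle gives $J\int\varrho^{-1}=-2\pi$. By the ergodic theorem and the strict Cauchy–Schwarz inequality,

$$\frac{\xi_t}{t}\longrightarrow2\pi J=-\frac{4\pi^2}{\int\varrho^{-1}}>-1 .$$

So $\xi_t+t\to+\infty$ almost surely. Choose $t$ large and then $d'$ large, so that each training example is classified correctly with probability at least $0.99$. The expected training error is then at most $0.02$, and the expected gap is at least $0.48$. ∎
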